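# Noise Folding in Compressed Sensing: Sharp Isometry Bounds and the Threshold for Equivalence

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that an $s$-sparse signal in $\mathbb R^p$ is corrupted by white noise and then measured $n$ times. Arias-Castro and Eldar showed that whitening leads to the standard model, with the signal noise amplified by $p/n$. For random matrices, they bounded the resulting change in the restricted isometry constants by $O(\sqrt{n/p})$. We strengthen this in two ways for matrices with i.i.d. sub-Gaussian entries. First, at a corrected noise level the change is only $O(\sqrt{s\log(ep/s)/p})$. This rate is sharp, and the bound does not require $n/p$ to be small. Second, we find the order of the Le Cam distance between the model with signal noise and the standard model with the same matrix. In the usual regime, the two are asymptotically equivalent if and only if $s\log(es)=o(p/n)$.

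**Keywords:** Compressed sensing, noise folding, restricted isometry, coherence, Le Cam distance.

## 1 Introduction

In compressed sensing (CS), a vector $x\in\mathbb R^p$ with at most $s$ nonzero entries is estimated from
$$y=Ax+w, \tag{1}$$
where $A$ is a known $n\times p$ matrix and $w$ is white noise. Error bounds for the Lasso and the Dantzig selector are available when $A$ has small coherence or satisfies the restricted isometry property (RIP) [4, 7].

Noise that enters before the measurement is amplified by a factor of about $p/n$, an effect known as noise folding. Arias-Castro and Eldar [2] reduced this setting to (1) by whitening. They bounded the change in the RIP constants in terms of $\eta=\|(n/p)AA^T-I\|$, assuming $\eta<1/2$. For random matrices, $\eta$ has order $\sqrt{n/p}$. Davenport et al. [9, Lemma 4.1] gave a related bound through the extreme singular values of $A$, and [11] extends the approach to low-rank matrices. Lower bounds showing that folding is unavoidable appear in [1, 6], and decoders adapted to it in [3]. Without measurement noise, whitening coincides with the preconditioner of Jia and Rohe [12], who studied the column correlations it produces for Gaussian designs.

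These results leave two questions. The first is whether $\eta$, which concerns all directions in $\mathbb R^n$, gives the true distortion on sparse vectors. The second is whether the two models are equivalent for every statistical purpose, since similar RIP constants only yield similar guarantees for particular algorithms. The second question is measured by the Le Cam distance [13]. For Gaussian linear models with an unrestricted parameter, this comparison is classical [10, 17], but those results do not determine the distance on the set of sparse vectors.

We answer both questions for matrices with i.i.d. sub-Gaussian entries. The distortion is much smaller than $\eta$. Equivalence, on the other hand, can fail completely even when $\eta\to0$, and we locate the transition. We also give a sufficient condition for equivalence that applies to deterministic matrices.

## 2 The Folded Model

### 2.1 Problem Formulation

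We observe
$$y=A(x+z)+w, \tag{2}$$
where $z$ and $w$ are independent and centered, with covariances $\sigma_0^2I$ and $\sigma^2I$. Here $\sigma_0>0$, $\sigma\ge0$ and $p>n$. Put
$$r=\frac pn,\qquad \gamma=\sigma^2+r\sigma_0^2,\qquad \theta=\frac{r\sigma_0^2}{\gamma},\qquad \varepsilon=\frac{\theta}{\sqrt r}.$$
Thus $\gamma$ is the noise level used in [2], and $\theta\in(0,1]$ is the share of it that comes from folding.

For Gaussian noise and a given $A$, let $\mathcal F$ be the experiment (2), and let $\mathcal W_v$ be the experiment (1) with noise variance $v$. Both are indexed by all $s$-sparse vectors, with no bound on their size. The deficiency of $\mathcal P=(P_x)$ with respect to $\mathcal P'=(P'_x)$ is
$$\operatorname{def}(\mathcal P,\mathcal P')=\inf_{\mathsf K}\sup_x \mathrm{TV}(\mathsf KP_x,P'_x),$$
where $\mathsf K$ ranges over Markov kernels and total variation takes values in $[0,1]$. The Le Cam distance $\Delta$ is the larger of the two deficiencies. For every loss with values in $[0,1]$, a risk function attainable in one experiment is attainable in the other to within $\Delta$.

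Our main result, stated precisely in Propositions 4 and 5, is that
$$\inf_{v>0}\Delta(\mathcal F,\mathcal W_v)\asymp\min(1,\rho),\qquad \rho:=\theta\sqrt{\frac np\,\min\Big(n,\ s\log\frac pn\Big)}. \tag{3}$$

We call $A$ *sub-Gaussian* if the entries of $\sqrt nA$ are i.i.d. with mean zero, variance one and sub-Gaussian norm at most $K$. We write $A_j$ for a column, $A_\Lambda$ for a column submatrix, and $\xi_j=\sqrt nA_j$. Unmarked norms are Euclidean or operator norms, and matrix $O(\cdot)$ terms refer to the operator norm. Positive constants $c,C$ depend only on $K$ and on $r_0$ below. Finally,
$$\ell(s)=s\log(ep/s),\qquad \delta_s=\sqrt{\ell(s)/n}.$$
The function $\ell$ increases on $[1,p]$, and there are at most $e^{\ell(s)}$ index sets of size at most $s$.

### 2.2 Effective Noise Level

The total noise in (2) has covariance
$$Q=\sigma^2I+\sigma_0^2AA^T=\gamma(I+\theta H),\qquad H:=r^{-1}AA^T-I,$$
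and $\eta=\|H\|$. We replace $\gamma$ by the solution $\gamma_*>\sigma_0^2$ of
$$\frac{\sigma^2}{\gamma_*-\sigma_0^2}+\frac{r\sigma_0^2}{\gamma_*}=1. \tag{4}$$
The left side is decreasing in $\gamma_*$. Evaluating it at $\gamma$ and at $\gamma+\sigma_0^2$ shows that the solution is unique and satisfies $1\le\gamma_*/\gamma\le1+\theta/r$. Equation (4) is a form of the Marchenko–Pastur fixed point, familiar from the analysis of multiuser receivers [18].

Multiplying (2) by $T$ gives a model with white noise of variance $\gamma_*$ and matrix $B$, where
$$T=(Q/\gamma_*)^{-1/2},\qquad B=TA.$$
This is the whitened matrix of [2] multiplied by $\sqrt{\gamma_*/\gamma}$.

## 3 RIP and Coherence after Whitening

### 3.1 Restricted Isometry Analysis

The matrix $A$ has RIP constants $\alpha_s,\beta_s$ if $\alpha_s\|h\|^2\le\|Ah\|^2\le\beta_s\|h\|^2$ for all $s$-sparse $h$.

**Proposition 1.** *Fix $r_0>1$. There are constants $c_1,C$ with the following property. Let $A$ be sub-Gaussian, with $p\ge r_0n$ and $\ell(1)\le c_1n$. With probability at least $1-C/p$, the matrix $Q$ is invertible, and every set $\Lambda$ whose size $s$ satisfies $\ell(s)\le c_1n$ obeys*
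$$\|B_\Lambda^TB_\Lambda-A_\Lambda^TA_\Lambda\|\le C\varepsilon\delta_s=C\theta\sqrt{\frac{s\log(ep/s)}{p}}=:\eta_s, \tag{5}$$
$$\|F_\Lambda^TF_\Lambda-I\|\le C\delta_s\le\tfrac12\qquad\text{for }F\in\{A,B\}. \tag{6}$$
*In particular, if $A$ has RIP constants $\alpha_s,\beta_s$, then $B$ has RIP constants $\alpha_s(1-2\eta_s)$ and $\beta_s(1+2\eta_s)$.*

Compared with [2, Proposition 1], the error gains a factor of order $\theta\delta_s$, and the hypothesis $\eta<1/2$ is gone. For instance, if $p=2n$ and $s=o(n)$, then $\eta$ exceeds one with high probability, while $\eta_s\to0$. Sharpness is shown after Lemma 2. For fixed vectors, estimates on the scale $p^{-1/2+o(1)}$ are known from isotropic local laws [5]. Here we need uniformity over $e^{\ell(s)}$ supports, with no extra factor.

*Proof.* The idea is to remove the columns in $\Lambda$ from $Q$, which makes it independent of $A_\Lambda$.

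Let $X\in\mathbb R^n$ have independent sub-Gaussian coordinates with mean zero and variance one. The Hanson–Wright inequality [16] gives, for fixed $M$,
$$\mathbb P\{|X^TMX-\operatorname{tr}M|>C\|M\|(\sqrt{nv}+v)\}\le2e^{-v}.$$
For each $\Lambda$, let $M_\Lambda$ be a symmetric matrix depending only on $A_{\Lambda^c}$. Apply the inequality conditionally, with $v=6\ell(s)$ and $X=\sqrt nA_\Lambda h$, where $h$ runs over a $1/4$-net of the unit sphere of size at most $9^s$. By a union bound, with probability at least $1-1/p$,
$$\|A_\Lambda^TM_\Lambda A_\Lambda-n^{-1}(\operatorname{tr}M_\Lambda)I\|\le C\|M_\Lambda\|\delta_s\quad\text{whenever }\ell(s)\le n. \tag{7}$$
Taking $M_\Lambda=I$ shows that $G:=A_\Lambda^TA_\Lambda=I+O(\delta_s)$.

We need three further facts.

- With probability at least $1-2e^{-cn}$, we have $\|H\|\le Cr^{-1/2}$ [19, Theorem 5.39].
- By Bernstein's inequality, $|\|A\|_F^2/p-1|\le C\sqrt{\log(p)/(np)}$ with probability at least $1-2/p$.
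- An $m\times n$ matrix with i.i.d. standardized sub-Gaussian entries and $m\ge(1+r_0)n/2$ has smallest singular value at least $c\sqrt m$, with probability at least $1-2e^{-cm}$ [15].

For small $c_1$, the last fact and a union bound give $r^{-1}A_{\Lambda^c}A_{\Lambda^c}^T\succeq cI$ for all the sets under consideration, including the empty set. Since $\log p\le c_1n$, the total failure probability is at most $C/p$.

Put $a=\theta/r\le\varepsilon$ and
$$H_\Lambda=H-r^{-1}A_\Lambda A_\Lambda^T,\qquad R_\Lambda=(I+\theta H_\Lambda)^{-1},\qquad R=R_\emptyset,\qquad t=n^{-1}\operatorname{tr}R.$$
We set $R_\Lambda=I$ when the inverse does not exist. On the events above,
$$I+\theta H_\Lambda=(1-\theta)I+\theta r^{-1}A_{\Lambda^c}A_{\Lambda^c}^T\succeq cI,\qquad \|H_\Lambda\|\le Cr^{-1/2}.$$
Hence $\|R_\Lambda-I\|\le C\varepsilon$ and $|t-1|\le C\varepsilon$. The matrix $R_\Lambda-R=aR_\Lambda A_\Lambda A_\Lambda^TR$ has rank at most $s$ and norm at most $Ca$, so $n^{-1}\operatorname{tr}R_\Lambda=t+O(\varepsilon\delta_s)$. Now (7) with $M_\Lambda=R_\Lambda-I$ gives
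$$G':=A_\Lambda^TR_\Lambda A_\Lambda=G+(t-1)I+O(\varepsilon\delta_s)=tG+O(\varepsilon\delta_s).$$
In particular $G'=tI+O(\delta_s)$, so $(I+aG')^{-1}=(1+at)^{-1}I+O(a\delta_s)$. By the Woodbury identity,
$$A_\Lambda^TRA_\Lambda=G'(I+aG')^{-1}=\frac{t}{1+at}\,G+O(\varepsilon\delta_s). \tag{8}$$

It remains to identify $t$. Taking traces in $R((1-\theta)I+aAA^T)=I$ yields
$$(1-\theta)t+\frac\theta p\sum_jA_j^TRA_j=1.$$
Use (8) for singletons, together with the bound on $\|A\|_F$. This gives
$$\Psi(t):=(1-\theta)t+\frac{\theta t}{1+at}=1+O(\varepsilon\delta_1).$$
The number $t_*=\gamma/(\gamma_*-\sigma_0^2)$ lies in $[1,r_0/(r_0-1)]$ and satisfies $t_*/(1+at_*)=\gamma/\gamma_*$. Equation (4) says that $\Psi(t_*)=1$. Since $\Psi'\ge c$ between $t$ and $t_*$, we get $|t-t_*|\le C\varepsilon\delta_1$. As $B^TB=(\gamma_*/\gamma)A^TRA$, (8) proves (5).

After decreasing $c_1$ if necessary, (6) follows. The RIP statement follows from (5) and $G\succeq I/2$. ∎

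### 3.2 Coherence Analysis

Write $\mu(A)=\max_{i\ne j}|A_i^TA_j|/(\|A_i\|\|A_j\|)$ for the coherence.

**Proposition 2.** *If $\ell(2)\le c_1n$, then on the event of Proposition 1,*
$$|\mu(B)-\mu(A)|\le C\theta\sqrt{\log(p)/p}.$$

The arXiv version of [2] states a multiplicative bound, $\mu(B)\le(1+O(\eta))\mu(A)$. Its proof bounds $|A_i^T(R-I)A_j|$ by $\|R-I\|\,|A_i^TA_j|$, whereas the operator norm only gives $\|R-I\|\|A_i\|\|A_j\|$. We do not use that statement.

*Proof.* By (5) with $s=2$, corresponding entries of $A^TA$ and $B^TB$ differ by at most $\eta_2$. By (6), all diagonal entries lie in $[1/2,3/2]$. The normalized inner products therefore differ by at most $C\eta_2$. ∎

## 4 Statistical Equivalence

From now on the noise is Gaussian, and $g$ denotes a standard normal vector in $\mathbb R^n$. The set of $s$-sparse vectors is invariant under scaling. We may therefore identify $\mathcal W_{\gamma_*}$ and $\mathcal F$ with the families $\mathcal N(Ax,I)$ and $\mathcal N(Bx,I)$.

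### 4.1 Arbitrary Matrices

The following lemma adapts the sample-splitting device used by Nussbaum [14] to pass from local to global equivalence.

**Lemma 1.** *Let $A,B$ be any $n\times p$ matrices. Suppose that, for each $F\in\{A,B\}$, one can compute from $y=Fx+g$ a vector $\hat x$ and an orthogonal matrix $U$ such that*
$$\mathbb E\|(B-UA)(x-\hat x)\|\le\beta\quad\text{for all $s$-sparse }x.$$
*Then the Le Cam distance between the families $\mathcal N(Ax,I)$ and $\mathcal N(Bx,I)$ is at most $\beta$.*

*Proof.* By sufficiency and a rescaling of $x$, we may assume that each experiment supplies two independent observations $y_1,y_2$. Starting from matrix $A$, compute $(\hat x,U)$ from $y_1$ and set
$$y_2'=U(y_2-A\hat x)+B\hat x.$$
Given $y_1$, this is normal with covariance $I$ and mean $Bx-(B-UA)(x-\hat x)$. The total variation between two normal laws with covariance $I$ is at most half the distance between their means. So the law of $(y_1,y_2')$ is within $\beta/2$ of $\mathcal N(Ax,I)\otimes\mathcal N(Bx,I)$.

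Next transform $y_1$ in the same way, using estimates computed from $y_2'$. This costs another $\beta/2$. For the reverse direction use $U^T$, noting that $\|(A-U^TB)h\|=\|(B-UA)h\|$. ∎

**Proposition 3.** *Every matrix with $\eta\le1/2$ satisfies*
$$\Delta(\mathcal F,\mathcal W_\gamma)\le C\theta\eta\sqrt{\min(n,\ell(s))},$$
*where $C$ is an absolute constant.*

No RIP or coherence assumption is needed here.

*Proof.* Let $P_\Lambda$ be the projection onto the range of $F_\Lambda$. Chi-squared tail bounds and a union bound give
$$\mathbb E\max_{|\Lambda|\le 2m}\|P_\Lambda g\|^2\le C\min(n,\ell(m)). \tag{9}$$
Let $\hat x$ minimize $\|y-F\hat x\|$ over $s$-sparse vectors, and put $h=x-\hat x$. The inequality $\|Fh+g\|\le\|g\|$ implies $\|Fh\|\le2\max_{|\Lambda|\le2s}\|P_\Lambda g\|$. Thus
$$\mathbb E\|Fh\|^2\le C\min(n,\ell(s)). \tag{10}$$
Since $B-A=(T-I)A=(I-T^{-1})B$, Lemma 1 with $U=I$ bounds the distance by
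$$C\max(\|T-I\|,\|T^{-1}-I\|)\sqrt{\min(n,\ell(s))}. \tag{11}$$
This argument applies to any invertible $T$. For noise level $\gamma$ we take $T=(I+\theta H)^{-1/2}$, and the maximum is at most $C\theta\eta$. ∎

### 4.2 Upper Bound for Random Matrices

In the rest of Section 4, $A$ is sub-Gaussian and
$$n\to\infty,\qquad r\to\infty,\qquad \log p=o(\sqrt n). \tag{12}$$
The parameters $s,\sigma,\sigma_0$ may vary with $n$. "With high probability" means with probability tending to one over $A$. We work on the events in the proof of Proposition 1, with $r_0=2$. There, a Taylor expansion gives
$$T^{\pm1}=I\mp\tfrac\theta2H+O(\theta/r),\qquad \|T^{\pm1}-I\|\le C\varepsilon. \tag{13}$$

**Proposition 4.** *Under (12), with high probability, $\Delta(\mathcal F,\mathcal W_{\gamma_*})\le C\rho$.*

This replaces the factor $\log(ep/s)$ in Proposition 3 by $\log(p/n)$. The gain comes from a rotation that nearly matches $A$ to $B$ on the columns most likely to be active.

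*Proof.* If $s\ge n/r^2$, then $\ell(s)\le4s\log r$, and (11) and (13) suffice. Assume that $s<n/r^2$, so that $\rho=\varepsilon\sqrt{s\log r}$.

Put $m_i=\lfloor nr^{-i}\rfloor$, and let $N\ge1$ be the last index with $m_N\ge4s$. For large $r$ and $1\le i\le N$,
$$\log(ep/m_i)\le Ci\log r,\qquad \delta_{2m_i}\le10^{-i},\qquad \log(ep/s)\le C(N+1)\log r.$$
Also $\ell(3m_1)=o(n)$, so Proposition 1 covers all sets of size at most $3m_1$.

We first rank the coordinates. Let $\hat x$ and $h$ be as in (10). By (6), $\mathbb E\|h\|^2\le C\ell(s)\le Cn$. As in debiased regression [20], form
$$q=F^T(y-F\hat x)=h+\zeta,\qquad \zeta=(F^TF-I)h+F^Tg.$$
Let $\Lambda_i$ consist of the support of $\hat x$ and the indices of the $m_i$ largest $|q_j|$, with ties broken by index. Set $\Lambda_0=\{1,\dots,p\}$ and $\Lambda_{N+1}=\emptyset$. These sets decrease with $i$.

If $|\Lambda|\le m$ and $s\le m\le m_1$, then (6) gives $\|((F^TF-I)h)_\Lambda\|\le C\delta_m\|h\|$. Combining this with (9),
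$$\mathbb E\max_{|\Lambda|\le m_i}\|\zeta_\Lambda\|^2\le C\ell(m_i),\qquad \mathbb E\|\zeta_{\operatorname{supp}x}\|^2\le C\frac{\ell(s)^2}n+Cs\le Cs.$$
The last step uses $p/s\le(n/s)^{3/2}$.

Let $q_{(i)}$ be the $m_i$th largest $|q_j|$. At least half of the top $m_i$ indices have $h_j=0$, so $\mathbb Eq_{(i)}^2\le C\ell(m_i)/m_i\le Ci\log r$. For $j\notin\Lambda_i$ we have $|h_j|\le q_{(i)}+|\zeta_j|$, and $h_j=0$ unless $j\in\operatorname{supp}x$. Therefore
$$\mathbb E\|h_{\Lambda_i^c}\|^2\le C\,i\,s\log r,\qquad 1\le i\le N+1, \tag{14}$$
where the case $i=N+1$ follows from $\mathbb E\|h\|^2\le C\ell(s)$.

We now build the rotation. Let $\mathcal V_0=\mathbb R^n$, and for $i\ge1$ let $\mathcal V_i$ be the range of $A_{\Lambda_i}$. By (5), (6) and (13),
$$\big|\|Tv\|^2-\|v\|^2\big|\le\varepsilon_i\|v\|^2\quad\text{on }\mathcal V_i,\qquad \varepsilon_i:=C\varepsilon10^{-i}.$$
We claim that there are isometries $U_i:\mathcal V_i\to\mathbb R^n$ such that $U_i$ extends $U_{i+1}$ and $\|U_i-T|_{\mathcal V_i}\|\le6\varepsilon_i$.

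Start from $\mathcal V_{N+1}=\{0\}$. Given $U_{i+1}$, put $\beta=6\varepsilon_{i+1}$, and let $P$ project onto the range of $U_{i+1}$. Let $\mathcal V'$ be the orthogonal complement of $\mathcal V_{i+1}$ in $\mathcal V_i$. For unit vectors $v\in\mathcal V_{i+1}$ and $v'\in\mathcal V'$,
$$|\langle U_{i+1}v,Tv'\rangle|\le|\langle Tv,Tv'\rangle|+2\beta\le\varepsilon_i+2\beta.$$
Hence $\|PT|_{\mathcal V'}\|\le\varepsilon_i+2\beta$, and the singular values of $(I-P)T|_{\mathcal V'}$ are within $2\varepsilon_i+2\beta<1$ of one. The polar factor of this map is an isometry whose range is orthogonal to that of $U_{i+1}$. It lies within $3\varepsilon_i+4\beta$ of $T|_{\mathcal V'}$. Joining it to $U_{i+1}$ gives $U_i$, with error at most $3\varepsilon_i+5\beta=6\varepsilon_i$.

Take $U=U_0$ and split $h$ over the sets $\Lambda_i\setminus\Lambda_{i+1}$. By (6) and (14),
$$\mathbb E\|(T-U)Ah\|\le12\sum_{i=0}^N\varepsilon_i\,\mathbb E\|h_{\Lambda_{i+1}^c}\|\le C\varepsilon\sqrt{s\log r}.$$
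Lemma 1 completes the proof. ∎

### 4.3 Lower Bound for Random Matrices

**Proposition 5.** *Assume (12) and $\theta\ge r^{-1/8}$. With high probability,*
$$\inf_{v>0}\Delta(\mathcal F,\mathcal W_v)\ge c\min(1,\rho).$$
*If $\rho\to\infty$, the left side tends to one in probability.*

The condition on $\theta$ only excludes cases in which folding is a vanishing share of the noise. It holds for large $n$ whenever $\sigma^2=O(r\sigma_0^2)$.

We will bound both deficiencies between $\mathcal F$ and $\mathcal W_{\gamma_*}$. To treat them together, let $(S,D)$ be either $(I,T-I)$ or $(T,T^{-1}-I)$, and put $F=SA$ and $u=Fx$. The task is then to turn $y=u+g$ into $y'=u+Du+g$. Let $\Pi$ project onto the eigenvectors of $D$ with positive eigenvalues, and let $D_+=\Pi D$.

The plan is to show that $\Pi u$ can be estimated better from $y'$ than by any rule based on $y$. We need three lemmas. The first says that every sparse signal has substantial energy in the directions where $y'$ is stronger.

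**Lemma 2.** *There is $c_2\in(0,\min(c_1,1)]$ such that, with high probability, every $k$-sparse $x$ with $\ell(k)\le c_2n$ satisfies*
$$\|Du\|\ge\varepsilon\|x\|/4,\qquad \langle u,D_+u\rangle\ge c\varepsilon\|x\|^2.$$

*Proof.* Each off-diagonal entry of $H$ has second moment $1/p$ and fourth moment at most $C/p^2$. Entries with disjoint index pairs are independent. The sum of their squares thus has mean $n(n-1)/p$ and variance $O(n^3/p^2)$. So $\|H\|_F^2/n\ge1/(2r)$ with high probability.

Let $x$ be a unit vector with support $\Lambda$. We have $\|H-H_\Lambda\|\le2/r$. Applying (7) with $M_\Lambda=H_\Lambda^2$ gives
$$\|H_\Lambda Ax\|^2\ge\frac{1/2-o(1)-C\delta_k}{r}\ge\frac1{3r}$$
when $c_2$ is small. By (13), $Du=\mp\frac\theta2H_\Lambda Ax+O(\theta/r)$, which proves the first bound.

By (5), $2\langle u,Du\rangle+\|Du\|^2=O(\varepsilon\delta_k)$. Hence
$$2\langle u,D_+u\rangle=\langle u,|D|u\rangle+\langle u,Du\rangle\ge\frac{\|Du\|^2}{\|D\|}-C\varepsilon(\delta_k+\varepsilon)\ge c\varepsilon$$
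for small $c_2$. ∎

*Sharpness of (5).* Let $A$ be Gaussian, assume (12), and take $D=T-I$. The first column of $B^TB-A^TA$ is $A^T(T+I)DA_1$. By Lemma 2, its norm is at least $c\sqrt r\,\varepsilon=c\theta$, and by (5) its first entry is $o(\theta)$. The remaining $p-1$ entries have a rotation-invariant law. For $2\le s\le n$, the $s-1$ largest of them in absolute value therefore have norm at least $c\theta\sqrt{\ell(s)/p}$ with high probability. So the order in (5) cannot be improved.

The second lemma is a uniform law of large numbers for exponentially weighted columns. Let $\psi(v)=\min(e^v,r^{1/10})$, and note that
$$0\le e^v-\psi(v)\le r^{-1/2}e^{6v}. \tag{15}$$

**Lemma 3.** *Let $\chi(v)$ be one of the functions $1$, $v$ and $\min(v^2,r|v|)$, and let $\xi$ have the law of $\xi_1$. There is $c_3>0$ such that, with high probability, for all $t,\omega\in\mathbb R^n$ with $\|t\|^2\le c_3\log r$ and $\|\omega\|\le2$,*
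$$\Big|\frac1p\sum_j\psi(\langle\xi_j,t\rangle)\,\chi(\langle\xi_j-t,\omega\rangle)-\mathbb E\,e^{\langle\xi,t\rangle}\chi(\langle\xi-t,\omega\rangle)\Big|\le r^{-1/3}.$$

*Proof.* Since $|\chi(v)|\le1+v^2$, each summand has sub-exponential norm at most $Cr^{1/10}\log r$. The pairs $(t,\omega)$ have an $r^{-3}$-net of size $e^{Cn\log r}$. By Bernstein's inequality, with high probability the average is within $Cr^{-2/5}\log^{3/2}r$ of its mean at every net point.

The function $\psi$ is bounded by $r^{1/10}$ and is $r^{1/10}$-Lipschitz. The function $\chi$ is $2r$-Lipschitz and satisfies $|\chi(v)|\le1+r|v|$. Also $p^{-1}\sum_j\xi_j\xi_j^T\preceq2I$. By Cauchy–Schwarz, the average and its mean are both $r^2$-Lipschitz in $(t,\omega)$ for large $r$. The estimate therefore extends off the net at cost $O(1/r)$.

Finally, by (15), replacing $\psi$ by the exponential changes the mean by at most $Cr^{-1/2}e^{C\|t\|^2}\log r$. This is $o(r^{-1/3})$ for small $c_3$. ∎

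Now fix a matrix $A$ satisfying all the preceding bounds. The estimates below are uniform over such matrices. Let $\kappa^2=c_0\log r$, where $c_0\le\min(1,c_3/9)$ is a small constant. Let $k$ be an integer with
$$1\le k\le s,\qquad \ell(k)\le c_2n,\qquad L:=k\kappa^2\le r^{1.3}. \tag{16}$$
Then $L\to\infty$ and $L\le n$. Put $\tau^2=L/n$ and $\lambda=\tau^2/(1+\tau^2)\le1/2$.

We draw the signal at random, independently of $g$, as
$$x=\kappa\sum_{i=1}^k\mathbf e_{J_i},\qquad J_i\ \text{i.i.d.},\qquad \mathbb P(J_i=j)\propto e^{\kappa^2\|F_j\|^2/2},$$
where the $\mathbf e_j$ are the coordinate vectors. We always have $\|x\|^2\ge L$. Moreover $\mathbb E\|x\|^2\le L(1+ke^{2\kappa^2}/p)\le2L$, so $\mathbb E\|u\|^2\le3L$.

The third lemma is the main step. It says that no direction chosen from the data can expose a large error in the linear estimator $\lambda y$. The proof conditions on all but one summand, in the manner of Chatterjee's approach to mean-field equations [8].

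**Lemma 4.** *Uniformly over measurable maps $\omega$ from $\mathbb R^n$ to the unit sphere, the variable $V=\langle u-\lambda y,\omega(y)\rangle$ satisfies $\mathbb E|V|=o(\tau L^{1/4})$.*

*Proof.* Write $\omega=\omega(y)$ and define
$$y_i=\kappa F_{J_i}+g,\qquad t_i=\frac{\kappa}{\sqrt n}Sy_i,\qquad \zeta_i=\langle\xi_{J_i}-t_i,S\omega\rangle,\qquad d_i=\frac\tau{\sqrt k}\zeta_i.$$
Equivalently, $d_i=\langle\kappa F_{J_i}-\frac{\kappa^2}nS^2y_i,\omega\rangle$. Since $(1+\tau^2)V=\langle u-\tau^2g,\omega\rangle$,
$$(1+\tau^2)V=\sum_id_i+\Big\langle\tau^2(S^2-I)g+\frac{\kappa^2}nS^2u,\ \omega\Big\rangle. \tag{17}$$
The last term has expected absolute value at most $C\tau(\sqrt{L/r}+1)$.

Let $\mathcal G_i$ be the $\sigma$-field generated by $y$ and $(J_{i'})_{i'\ne i}$. The quantities $y_i$, $\omega$ and $V-d_i$ are $\mathcal G_i$-measurable. Let $\phi(v)$ be $v/\tau$ clipped to $[-1,1]$. Comparing $\phi(V)$ with $\phi(V-d_i)$ gives
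$$\mathbb E\,d_i\phi(V)\le\frac\tau k\Big(\sqrt k\,\mathbb E\big|\mathbb E[\zeta_i\mid\mathcal G_i]\big|+\mathbb E\min(\zeta_i^2,2\sqrt k|\zeta_i|)\Big). \tag{18}$$

Consider the event $\mathcal E_i=\{\|Sy_i\|_4\le3n^{1/4}\}$, which belongs to $\mathcal G_i$. We have $\mathbb E\|Sg\|_4\le(3n)^{1/4}\|S\|$, $\|S\|\to1$ and $\kappa=o(n^{1/4})$. Gaussian concentration gives $\mathbb P(\mathcal E_i^c)\le e^{-c\sqrt n}$. As $\mathbb E\zeta_i^2\le Cn$ and $k\le n$, the event $\mathcal E_i^c$ contributes $o(1)$ to the bracket in (18).

On $\mathcal E_i$ we have $\|t_i\|_4\le3\kappa n^{-1/4}\le1$ and $\|t_i\|\le3\kappa$, so Lemma 3 applies at $(t_i,S\omega)$. The prior was chosen so that Bayes' formula reads
$$\mathbb P(J_i=j\mid\mathcal G_i)\propto e^{\langle\xi_j,t_i\rangle}.$$

For fixed $t=t_i$, put $Z=\mathbb E_\xi e^{\langle\xi,t\rangle}\ge1$. Under the law of $\xi$ tilted by $e^{\langle\xi,t\rangle}/Z$, the coordinates are independent. A coordinate with tilt $b\in[-1,1]$ has mean $b+O(b^2)$ and variance at most $C$. Under this law, $\langle\xi-t,S\omega\rangle$ therefore has mean $O(\|t\|_4^2)=O(\kappa^2/\sqrt n)$ and second moment at most $C$.

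Split each posterior weight into $\psi(\langle\xi_j,t_i\rangle)$ and a remainder. Let $\Xi$ be the root mean square of the $p$ remainders. By (15) and $\|F_j\|\le2$,
$$\mathbb E\,\Xi^2\le r^{-1}\max_j\mathbb E\,e^{12\kappa\langle F_j,y_i\rangle}\le r^{-1}e^{336\kappa^2}\le r^{-2/3}$$
for small $c_0$. On $\mathcal E_i$, the root mean square over $j$ of $\langle\xi_j-t_i,S\omega\rangle$ is at most $C\kappa$. By Lemma 3 with $\chi=1$, the average weight is at least $Z/2$.

Apply Lemma 3 to the truncated weights, noting that $2\sqrt k\le r$, and apply Cauchy–Schwarz to the remainders. On $\mathcal E_i$ we obtain
$$\big|\mathbb E[\zeta_i\mid\mathcal G_i]\big|\le C\big(\kappa^2/\sqrt n+r^{-1/3}+\kappa\Xi\big),$$
$$\mathbb E\big[\min(\zeta_i^2,2\sqrt k|\zeta_i|)\mid\mathcal G_i\big]\le C\big(1+\sqrt k\,\kappa\Xi\big).$$

Insert these bounds in (18), sum over $i$, and use (17) together with $|V|\le\tau+V\phi(V)$. The result is
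$$\mathbb E|V|\le C\tau\Big(1+\sqrt L\,\big(\kappa/\sqrt n+r^{-1/3}\big)\Big).$$
This is $o(\tau L^{1/4})$, because $L\to\infty$, $L\le\min(n,r^{1.3})$ and $\kappa=o(n^{1/4})$. ∎

*Proof of Proposition 5.* Adding noise turns $\mathcal W_v$ into $\mathcal W_{v'}$ when $v\le v'$. Hence
$$\operatorname{def}(\mathcal W_v,\mathcal F)\ge\operatorname{def}(\mathcal W_{\gamma_*},\mathcal F)\quad(v\ge\gamma_*),\qquad \operatorname{def}(\mathcal F,\mathcal W_v)\ge\operatorname{def}(\mathcal F,\mathcal W_{\gamma_*})\quad(v\le\gamma_*).$$
It thus suffices to bound from below the deficiency $d$ of $y$ with respect to $y'$, for both choices of $(S,D)$.

For a decision $b$ in the range of $\Pi$, define the score
$$\Gamma(x,b)=L^{-1/2}\Big(\langle u,b\rangle-\tfrac\lambda2\|b\|^2-\big(1-\tfrac\lambda2\big)\|\Pi u\|^2+\tfrac\lambda2\operatorname{tr}\Pi\Big).$$
The rule $b=\Pi y$ has score
$$Y=L^{-1/2}\Big((1-\lambda)\langle\Pi u,g\rangle-\tfrac\lambda2\big(\|\Pi g\|^2-\operatorname{tr}\Pi\big)\Big),\qquad \mathbb EY^2\le4.$$
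For any rule $b(y)$, put $W=b(y)-\Pi y$, and let $\omega$ be the direction of $W$ (arbitrary if $W=0$). By Lemma 4, uniformly over rules,
$$\Gamma(x,b(y))-Y=\frac{\langle u-\lambda y,W\rangle-\frac\lambda2\|W\|^2}{\sqrt L}\le\frac{V^2}{2\lambda\sqrt L}=o_P(1). \tag{19}$$

Let $M$ be the supremum of $\mathbb E\tanh\Gamma(x,b(y))$ over all rules. Randomization does not increase it. Choose a rule $b^*$ that is at least as good as $\Pi y$ and is within $\varepsilon^2L$ of $M$. Put $f=\tanh\Gamma(x,b^*(y))$.

By (19), $\mathbb E(f-\tanh Y)_+\to0$. Since $\mathbb Ef\ge\mathbb E\tanh Y$ and both variables are bounded,
$$\mathbb E(f-\tanh Y)^2\to0. \tag{20}$$

We now apply the same rule $b^*$ to $y'$. Given $x$, shifting $g$ by $\alpha Du$ has likelihood ratio $\exp(\alpha\langle Du,g\rangle-\alpha^2\|Du\|^2/2)$. Its second derivative in $\alpha$ has $L^1$ norm at most $2\|Du\|^2$. Taylor's formula therefore gives
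$$\mathbb E\tanh\Gamma(x,b^*(y'))\ge\mathbb Ef+\mathbb E\big[f\,\langle Du,g\rangle\big]-C\varepsilon^2L. \tag{21}$$

By (20) and Cauchy–Schwarz, replacing $f$ by $\tanh Y$ in the middle term costs $o(\varepsilon\sqrt L)$. Gaussian integration by parts and Lemma 2 yield
$$\mathbb E\big[\tanh(Y)\langle Du,g\rangle\big]=L^{-1/2}\,\mathbb E\Big[\tanh'(Y)\big((1-\lambda)\langle u,D_+u\rangle-\lambda\langle D_+u,g\rangle\big)\Big]\ge c\varepsilon\sqrt L-C\varepsilon.$$
Here we used $\|x\|^2\ge L$ and $\mathbb E\tanh'(Y)\ge c$, the latter following from $\mathbb EY^2\le4$.

On the other hand, any Markov kernel followed by $b^*$ is a randomized rule based on $y$. So the left side of (21) is at most $M+2d$. Since $L\to\infty$, for large $n$ we have
$$2d\ge c\varepsilon\sqrt L-C\varepsilon^2L. \tag{22}$$

Choose
$$k=\Big\lfloor\min\Big(s,\ \frac{c_4n}{\log r},\ \frac{c_4}{\varepsilon^2\log r}\Big)\Big\rfloor$$
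with $c_4$ small. For large $n$, we have $k\ge1$ and $\ell(k)\le2c_4n$. Also $L\le\varepsilon^{-2}\le r^{5/4}$, so (16) holds. Since $c\min(1,\rho^2)\le\varepsilon^2L\le c_4$, (22) gives $d\ge c\min(1,\rho)$.

If $\rho\to\infty$, replace the third entry in the minimum by $r^{1.3}/\log r$. Then (16) still holds, and $\varepsilon^2L\to\infty$. The rule $\Pi y'$ has score
$$Y+L^{-1/2}\Big((1-\lambda)\langle u,D_+u\rangle-\lambda\langle D_+u,g\rangle-\tfrac\lambda2\|D_+u\|^2\Big)\ge c\varepsilon\sqrt L-O_P(1),$$
by Lemma 2 and $\|D_+u\|^2\le C\varepsilon\langle u,D_+u\rangle$. This score exceeds $c\varepsilon\sqrt L/2$ with probability tending to one. By (19), the corresponding probability tends to zero uniformly over rules based on $y$. Hence $d\to1$. ∎

## 5 Conclusion

For sub-Gaussian matrices, whitening at the noise level $\gamma_*$ changes the RIP constants by $O(\sqrt{s\log(ep/s)/p})$ and the coherence by $O(\sqrt{\log(p)/p})$. These bounds hold whenever $p/n$ is bounded away from one.

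Propositions 4 and 5 together establish (3). Suppose that (12) holds, that $\sigma^2=O(r\sigma_0^2)$, and that $s\log r=O(n)$, as is usual in CS. Then the folded model is asymptotically equivalent to a standard model with the same matrix exactly when $s\log r=o(r)$, or equivalently when
$$s\log(es)=o(p/n).$$
For example, if $p=n^{3/2}$ and $s=n^{3/4}$, then $\eta\to0$ and the RIP constants of both matrices tend to one. Yet the Le Cam distance tends to one, whichever noise level is used.

We have not determined the exact order of the distance when $p/n$ stays bounded or when $\theta<r^{-1/8}$. For deterministic matrices, we have only the upper bound of Proposition 3.
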